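# Loss of Lagrange Multipliers and Sharp Hölder Sensitivity in a Moving Horizon of Lossless AC Optimal Power Flows

Claude

*Autonomous unpublished manuscript*

***Abstract*—Warm-start tracking of multiperiod AC optimal power flow (ACOPF) is second-order accurate along a path of strongly regular solutions. We show that the moving horizon itself can destroy this path. For every horizon length $T\ge2$, we construct a lossless network with $2T+1$ buses and an open set of loads, costs, capacities, and ramp limits on which the first horizon is strongly regular. Horizons $h=2,\dots,T$ are feasible but have no Karush-Kuhn-Tucker point, although every solve is exact and no forecast changes. In horizon $h$, lowering one load by $\epsilon\to0$ changes the committed dispatch and the optimal cost by $\Theta(\epsilon^{2^{1-h}})$, so each shift halves the Hölder exponent. For feasibility and cost, we prove a matching bound for almost every load on a class of lossless radial networks containing the example. We also show that one quadratic programming step from the duplication warm start is at best first-order accurate when the example's ramp limits and load changes shrink together.**

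***Index Terms*—multiperiod ACOPF, moving horizon, warm start, strong regularity, error bounds**

## I. Introduction

In moving horizon dispatch, an operator optimizes generation over $T$ periods, commits the first period, and repeats with one more load forecast. Generator ramp limits make the look-ahead useful, since a slow unit can start to rise before a shortage arrives. They also make each committed dispatch part of the data of the next problem.

We use the multiperiod ACOPF model of Kim and Anitescu [1]. Horizon $h$ covers the periods $h,\dots,\tau_h$, where $\tau_h:=h+T-1$. With one generator at each bus, the problem is

$$
\begin{aligned}
\text{minimize}\quad & J(p):=\sum_{t=h}^{\tau_h}\sum_{i\in\mathcal B} f_i(p_{t,i})\\
\text{subject to}\quad & (p_{t,i}-d_{t,i})+\mathbf i\,(q_{t,i}-d^q_{t,i})=\sum_{k\sim i}S_{ik}(v_t,\theta_t),\\
& |S_{ik}(v_t,\theta_t)|\le s_{ik},\qquad |p_{t,i}-p_{t-1,i}|\le r_i,\\
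& \underline v_i\le v_{t,i}\le \overline v_i,\qquad \underline p_i\le p_{t,i}\le\overline p_i .
\end{aligned}\tag{1}
$$

Here $p,q$ are the real and reactive outputs, $d,d^q$ are the loads, and $v,\theta$ are the voltage magnitudes and angles. The complex power leaving bus $i$ toward bus $k$ is $S_{ik}$, and $r_i>0$. We call $p$ the dispatch. For $h\ge2$, the vector $p_{h-1}$ is the dispatch committed by horizon $h-1$, and the ramp constraints at $t=h$ are called *initial*. Horizon 1 has no initial ramp constraints.

The method of [1] shifts the previous solution, initializes the new period, and solves one quadratic program (QP). Building on [2], [3], it bounds the tracking error by the square of the parameter change, provided that the solutions are strongly regular. Later results on decay of sensitivity [4] and on one-step online methods [5] also assume regularity, and rolling-window prices are defined through multipliers assumed to be unique [6].

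The best support for such assumptions is genericity [7]. Hauswirth et al. [8] proved that if the operational constraints alone satisfy the linear independence constraint qualification (LICQ), then ACOPF satisfies LICQ at every feasible point for almost every load. They also gave an example without multipliers, which a perturbation of the load removes.

In this paper, we show that this genericity does not extend to a moving horizon. The committed dispatch depends on the loads, and optimality can place it exactly on the exceptional set of the next problem. We prove the following for the lossless radial networks defined in Section II-A.

1. Karush-Kuhn-Tucker (KKT) points can disappear after one shift, for an open set of loads, costs, capacities, and ramp limits.
2. The degeneracy accumulates. After $m\le T-1$ shifts, the committed dispatch and the cost can have Hölder exponent $2^{-m}$ in a load. For the length $T=10$ used in [1], this gives $1/512$ on 21 buses.
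3. For almost every load and every committed dispatch, feasibility and cost obey an error bound with exponent $2^{-m}$ when $m$ initial ramp constraints are active. The example attains it.

Several ingredients are classical. Chains of nested squares give the exponents $2^{-m}$ for convex quadratic and semidefinite systems [9], [10], and our upper bound uses facial reduction [11] in the manner of [10]. Predictive control with hard constraints is also known to lack robustness in some cases [12]. The classical chains require exactly tuned data. What is new here, to our knowledge, is that a moving horizon builds such a chain from untuned data, one link per shift, and that the number of active initial ramp constraints bounds its length.

Section II constructs the example, Section III gives the sensitivity bounds, and Section IV applies them to tracking. Section V concludes. The proofs of all propositions are in the Appendix.

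## II. Construction

### A. Regulated trees

A bus is *regulated* if its voltage magnitude is the constant 1, and *free* otherwise. A network is a *regulated tree* if it has the following properties.

- It is a tree of lossless lines with reactances $x_e>0$ and no shunts.
- Real outputs have finite bounds. Reactive outputs and angles have none, and one reference angle is fixed.
- Each line $e$ is rated at one end only. That end is regulated, and its rating $s_e$ satisfies $0<x_es_e<1$.
- If the other end is free, its voltage interval lies in $(1-x_es_e,\,1+x_es_e)$.

Since the rated end has unit voltage, each rating is also a current limit. We identify angles modulo $2\pi$ and take angle differences in $(-\pi,\pi]$.

Let $\mathcal B_e$ be the set of buses on the rated side of $e$, and let $D_{t,e}$ be their total real load. The real power delivered at the rated end is

$$P_{t,e}=D_{t,e}-\sum_{i\in\mathcal B_e}p_{t,i}.\tag{2}$$

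Write $u=v^2$, let $i(e)$ be the unrated end of $e$, and define

$$B_e(u):=\sqrt{s_e^2-\Big(\frac{u-1-x_e^2s_e^2}{2x_e}\Big)^2}.$$

On the voltage interval of a free end, $B_e$ is positive, smooth, and strongly concave in $u$.

**Proposition 1.** *On a regulated tree,* (1) *is equivalent to minimizing $J(p)$ over $y=(p,u)$ subject to the bounds, the ramp constraints, the balances $\sum_i p_{t,i}=\sum_i d_{t,i}$, and the convex quadratic constraints*

$$P_{t,e}^2-B_e(u_{t,i(e)})^2\le0.\tag{3}$$

*The equivalence preserves KKT points, LICQ, strict complementarity, and the second-order sufficient condition.*

With convex costs the problem is therefore convex, and none of the effects below is caused by spurious local minima.

### B. A path network

Fix $2\le n\le T$. The network is the path

$$H_1-L_1-H_2-L_2-\cdots-H_n-L_n-H_{n+1},$$

with all reactances equal to $1/10$. Bus $H_1$ and all buses $L_j$ are regulated. The other buses have $v\in[0.95,1.05]$. Every line is rated at its $L$ end. The *tie* $L_jH_{j+1}$ has rating 1. The *feeder* $H_jL_j$ has rating 2 for $j\ge2$ and rating 5 for $j=1$. We call $\{H_j,L_j\}$ *cell* $j$.

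The unit at $L_j$ is slow and expensive, with output $a_{t,j}$. The unit at $H_j$ is faster and cheaper, with output $w_{t,j}$. The nominal costs are $f_i(p)=c_ip+p^2/100$. Table I lists the nominal generator data in terms of a scale $\delta>0$, chosen sufficiently small depending on $T$. Constants in $O(\delta)$ depend only on $T$.

TABLE I
NOMINAL GENERATOR DATA, WITH $\Lambda=6T^2\delta$.

| Bus | Output range | Ramp limit | $c_i$ |
|---|---|---|---|
| $L_j$ | $[0,\ \Lambda]$ | $2\delta$ | $11$ |
| $H_1$ | $[3-\Lambda,\ 3+\delta]$ | $5T\delta$ | $2$ |
| $H_j,\ 2\le j\le n$ | $[3-\Lambda,\ 3+\Lambda]$ | $5T\delta$ | $1+(n+1-j)/n$ |
| $H_{n+1}$ | $[2-\Lambda,\ 2+\Lambda]$ | $5T\delta$ | $1$ |

Let $z_{t,j}:=5(u_{t,H_{j+1}}-1.01)$, $\kappa:=0.15$, and $B(z):=\sqrt{4-(z-\kappa)^2}$. We describe the loads by two arrays. The first, $R_{t,j}$, is the total real load of cells $1,\dots,j$ minus 1, with $R_{t,0}:=0$. The second is $C_{t,j}:=d_{t,H_j}+1+B(0)$ for $2\le j\le n$, with $C_{t,1}:=\overline p_{H_1}$.

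Put $t_1:=\tau_1$ and $t_j:=\tau_{j-1}$ for $j\ge2$. Define the *envelopes*

$$
\begin{aligned}
\bar w_{t,1}&:=\overline p_{H_1},\\
\bar w_{t,j}&:=C_{t_j,j}+r_{H_j}(t-t_j) &&(j\ge2,\ t\ge t_j),\\
\bar a_{t,j}&:=\alpha_j+r_{L_j}(t-j) &&(t\ge j),
\end{aligned}\tag{4}
$$

where $\alpha_1,\dots,\alpha_n$ are determined successively by

$$\sum_{i\le j}(\bar a_{\tau_j,i}+\bar w_{\tau_j,i})=R_{\tau_j,j}.\tag{5}$$

The nominal reactive loads are zero, and $d_{t,H_1}=d_{t,H_{n+1}}=1$. The remaining nominal loads, for $1\le t\le\tau_n$, are given by

$$
\begin{aligned}
C_{t,j}&=\begin{cases}3+\delta,&t\le t_j,\\ \bar w_{t,j}+\delta,&t>t_j,\end{cases}\qquad (j\ge 2)\\[2pt]
R_{t,j}&=\begin{cases}R_{t,j-1}+3,&t<\tau_j,\\ \sum_{i\le j}(\bar a_{t,i}+\bar w_{t,i}),&t=\tau_j,\\ \sum_{i\le j}(\bar a_{t,i}+\bar w_{t,i})-\delta,&t>\tau_j.\end{cases}
\end{aligned}\tag{6}
$$

In (6) we use $\alpha_j=\delta$, which then agrees with (5). All real loads are positive and stay within $O(\delta)$ of constants.

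Let $\mathcal U$ be a sufficiently small open neighborhood of the nominal loads, cost coefficients, capacities $\overline p_i$, and ramp limits. For data in $\mathcal U$, the envelopes are defined by (4) and (5).

### C. Solutions of the horizons

Define the *surplus*

$$\sigma_{t,j}:=\sum_{i\le j}(a_{t,i}+w_{t,i})-R_{t,j},\qquad \sigma_{t,0}:=0.$$

Tie $j$ delivers $1-\sigma_{t,j}$. The first feeder is never at its limit, and the other constraints (3) become

$$z_{t,j}^2\le\sigma_{t,j}(2-\sigma_{t,j}),\qquad |w_{t,j}+\sigma_{t,j-1}-C_{t,j}+B(0)|\le B(z_{t,j-1}).\tag{7}$$

Within the output ranges, $\sigma_{t,j}=O(\delta)$ and all feeder flows are positive. Since $B$ increases for $z\le\kappa$, the choice $z=\sqrt{\sigma(2-\sigma)}$ gives the largest feeder capacity. Hence a dispatch admits feasible voltages if and only if

$$\sigma_{t,j}\ge0,\qquad w_{t,j}\le C_{t,j}+\Phi(\sigma_{t,j-1})\qquad(1\le j\le n),\tag{8}$$

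where

$$\Phi(\sigma):=B\big(\sqrt{\sigma(2-\sigma)}\big)-B(0)-\sigma.$$

As $\sigma\downarrow0$, we have $\Phi(\sigma)\sim\beta\sqrt\sigma$ with $\beta:=\sqrt2\,\kappa/B(0)$. For small $\delta$, the function $\Phi$ is increasing and satisfies $\Phi(\sigma)\ge\sigma$ on the range that occurs.

In horizon $h\le n$, call a pair $(t,j)$ *saturated* if $j\le h$ and $t\ge t_j$. Define the dispatch $p^h$ by

$$
a_{t,j}=\begin{cases}\bar a_{t,j},&j\le h,\\0,&j>h,\end{cases}
\qquad
\begin{cases}w_{t,j}=\bar w_{t,j}&\text{on saturated pairs},\\ \sigma_{t,j}=0&\text{on all other pairs}.\end{cases}\tag{9}
$$

The output $w_{t,n+1}$ is determined by the total balance.

**Proposition 2.** *For all data in $\mathcal U$, if the horizons are solved in turn to global optimality, then horizon $h\le n$ is feasible and has the unique optimal dispatch $p^h$. The solution of horizon 1 is unique in all variables and satisfies LICQ, strict complementarity, and the second-order sufficient condition. It is therefore strongly regular.*

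The mechanism is as follows. Horizon $j$ discovers a peak at period $\tau_j$ and commits the smallest output of slow unit $j$ that can still meet it. From then on, tie $j$ must deliver its full rating as real power at $\tau_j$. It can carry no reactive power, which fixes the voltage at $H_{j+1}$. One shift later, a new peak makes that voltage valuable, because it limits feeder $j+1$. A surplus $\sigma$ at one peak would provide a surplus of order $\sqrt\sigma$ at the next.

## III. Sensitivity of the Shifted Horizons

### A. Each shift halves the exponent

Fix data in $\mathcal U$ and $2\le h\le n$. Let $\mathcal P_h(\epsilon)$ be horizon $h$, with the committed dispatch of Proposition 2, after the real load at $L_1$ in period $T$ is lowered by $\epsilon$. Let $V_h(\epsilon)$ be its optimal cost and $a_h(\epsilon)$ the output that it commits for slow unit $h$. Set

$$\pi_h(\epsilon):=\beta^{\,2-2^{2-h}}\,\epsilon^{\,2^{1-h}}.$$

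**Proposition 3.** *For all data in $\mathcal U$ and $2\le h\le n$, the following statements hold.*

*(a) As $\epsilon\downarrow0$, for some constant $c\in(8T,10T)$,*

$$a_h(0)-a_h(\epsilon)\sim\pi_h(\epsilon),\qquad V_h(0)-V_h(\epsilon)\sim c\,\pi_h(\epsilon).\tag{10}$$

*(b) The unperturbed horizon $\mathcal P_h(0)$ has no KKT point.*

*(c) $\mathcal P_h(\epsilon)$ is infeasible for $\epsilon<0$. For small $\epsilon>0$, its solutions are KKT points.*

Parts (a) and (c) matter even if forecasts never change. A solution of $\mathcal P_h(\epsilon)$ satisfies every KKT condition of the unperturbed horizon, except for a residual $\epsilon$ in one power balance. Its committed dispatch is nevertheless wrong by about $\pi_h(\epsilon)$. Thus a KKT residual of order $\Delta^2$ cannot guarantee an accuracy better than order $\Delta^{2^{2-h}}$.

This does not contradict [1, Proposition 2], which preserves strong regularity under two extra conditions. One requires the balance equations and active line limits to have independent gradients with respect to the variables other than $p$. Our network violates it. So does any KKT point with a nonzero price in a period where no bound on those variables is active, because stationarity is then itself such a dependence. Proposition 3 shows that the extra conditions cannot be replaced by genericity of the loads and costs.

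Small losses do not restore bounded multipliers. Add a resistance $\varrho$ to each line. By strong regularity, horizon 1 keeps a nearby KKT point, whose dispatch we commit. If horizon 2 then has KKT points, their multipliers tend to infinity in norm as $\varrho\to0$. Otherwise a subsequence would converge to a KKT point of $\mathcal P_2(0)$.

### B. A matching upper bound

The exceptional set in the next result does not depend on the committed dispatch. The result therefore applies when that dispatch is itself a function of the loads.

**Proposition 4.** *Fix $T$ and a regulated tree with its limits and smooth costs. There is a null set $\mathcal N\subset\mathbb R^{T|\mathcal B|}$ with the following property. Take any real loads $d\notin\mathcal N$ and any committed dispatch for which the feasible set $F$, in the variables $(p,u)$, is nonempty. Suppose that $m$ initial ramp constraints are active at some $y^\circ\in F$. Then there is a constant $K$, depending on the instance, such that*

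$$\operatorname{dist}(y,F)\le K\epsilon^{2^{-m}},\qquad J(p)\ge\min_F J-K\epsilon^{2^{-m}}\tag{11}$$

*whenever $y=(p,u)$ is feasible for the same committed dispatch and for loads within distance $\epsilon\le1$ of $d$.*

At $p^h$, the active initial ramp constraints are exactly those of slow units $1,\dots,h-1$ (Lemma 1 in the Appendix). Since $\mathcal U$ is open, it contains loads outside $\mathcal N$. Comparing (10) with (11) shows that the exponent $2^{-m}$ is the best possible for every $1\le m\le T-1$.

## IV. Limits of Approximate Tracking

### A. One QP with unchanged forecasts

The duplication method of [1] forms a reference point $\bar x$ for horizon 2 by keeping periods $2,\dots,T$ of the first solution and copying period $T$. In the variables $x=(p,q,v,\theta)$, it then solves

$$\underset{x}{\text{minimize}}\quad \nabla J(\bar x)^\top(x-\bar x)+\tfrac12(x-\bar x)^\top M(x-\bar x)\tag{12}$$

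subject to the constraints of horizon 2 linearized at $\bar x$. Here $M$ is the Hessian of the Lagrangian at the warm start.

**Proposition 5.** *Use the nominal data, and let $M$ be this Hessian or any symmetric matrix that stays bounded as $\delta\to0$. For all small $\delta$, every KKT point of* (12) *is at distance at least $\delta$, in the infinity norm, from every solution of horizon 2.*

The parameter vector of [1] consists of loads and generator bounds, and all of these change by $O(\delta)$ here. The error is therefore at least of first order in the parameter change, although the step starts from an exact, strongly regular solution of the previous horizon.

### B. Bounded work after a forecast revision

A *bounded scheme* receives the revision $\epsilon$ and returns an estimate of $a_h(\epsilon)$. It may use arbitrary precomputed constants. It performs a bounded number of real arithmetic operations, comparisons, and evaluations of sine and cosine at bounded arguments. Roots are not allowed.

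This covers any warm start computed before the revision, including both warm starts of [1], followed by a fixed number of Newton steps or of QPs solved by pivoting. For such methods, the line limits are written in squared form and the angle iterates are assumed bounded.

**Proposition 6.** *For all data in $\mathcal U$ and $2\le h\le n$, every bounded scheme has error at least $(1-o(1))\,\pi_h(\epsilon)$ as $\epsilon\downarrow0$.*

By (10), ignoring the revision attains this error. Additional QP solves, in any fixed number, improve neither the exponent nor the leading constant.

## V. Conclusion

We have shown that second-order tracking does not follow from regularity of the first horizon and genericity of the loads and costs. Exact moving horizon dispatch can remove all multipliers in one shift and halve the Hölder exponent at each of $T-1$ shifts. On regulated trees, the number of active initial ramp constraints determines the worst exponent for feasibility and cost at generic loads.

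The construction uses lossless lines rated at regulated buses, and its estimates are asymptotic. We make no claim about how often the effect occurs in practice. Whether multipliers can vanish on a set that is also open in the resistances and shunts remains open.

## Appendix

### A. Proof of Proposition 1

Consider one line. Rotate its rated end to voltage 1, and let $W=ve^{\mathbf i\theta}$ be the other voltage. The delivered power has components

$$P=v\sin\theta/x,\qquad Q=(v\cos\theta-1)/x.$$

The rating says $|W-1|\le xs<1$, so $\cos\theta>0$. Using $u-1=2xQ+x^2(P^2+Q^2)$, we obtain

$$P^2-B_e(u)^2=(P^2+Q^2-s^2)\,\frac{|W+1|^2-x^2s^2}{4}.$$

The last factor is positive when $\cos\theta>0$.

The map $(v,\theta)\mapsto(u,P)$ is a diffeomorphism from $\{v>0,\ |\theta|<\pi/2\}$ onto $\{u>x^2P^2\}$. The latter set contains every solution of (3), because (3) implies $u-x^2P^2\ge(u+1-x^2s^2)^2/4>0$.

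On a tree, the angle differences are independent coordinates. The real balances are equivalent to (2) and the total balance, and the reactive balances determine $q$. We have thus only changed coordinates, eliminated explicitly determined variables, and multiplied inequalities by functions that are smooth and positive where the inequalities are active. These operations preserve the stated properties. ∎

### B. Two lemmas

In horizon $h$, "dispatch constraints" means the output bounds, the ramp constraints, and (8). For $h\ge2$, both lemmas take the committed dispatch from $p^{h-1}$.

**Lemma 1.** *For data in $\mathcal U$, the dispatch $p^h$ is feasible. Its active dispatch constraints are exactly the following:*

- *$\sigma_{t,j}\ge0$ on unsaturated pairs and at $(\tau_j,j)$ for $j\le h$;*
- *the capacity of $w_{t,1}$ for $t\ge\tau_1$, and the second constraint of* (8) *at $(t_j,j)$ for $2\le j\le h$;*
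- *the upward ramps along $\bar a_{\cdot,j}$ for $j\le h$ and along $\bar w_{\cdot,j}$ for $2\le j\le h$;*
- *$a_{t,j}\ge0$ for $j>h$.*

*The only active initial ramps are those of slow units $j<h$. For the nominal data, every inactive dispatch constraint has slack at least $\delta$.*

*Proof.* If $(t,j)$ is saturated, so is $(t,i)$ for each $i\le j$. The listed constraints therefore hold with equality by (4), (5), and (9). Since $p^h$ is continuous in the data, it suffices to check the other slacks for the nominal data.

On a saturated pair, (6) gives $\sigma_{t,j}=0$ if $t=\tau_j$ and $\sigma_{t,j}=\delta$ if $t>\tau_j$. The remaining case is $j\ge2$ and $t=\tau_{j-1}$, where

$$\sigma_{t,j}=\bar a_{t,j}+\bar w_{t,j}-3=(2T-2)\delta.$$

For $j\ge2$ and $t>t_j$, we have $\bar w_{t,j}=C_{t,j}-\delta$ and $\Phi\ge0$.

An unsaturated pair has $t<\tau_j$ and $t\le t_j$. Hence $C_{t,j}=3+\delta$ and

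$$w_{t,j}=3-a_{t,j}-\sigma_{t,j-1}\in[3-4T\delta,\,3].$$

The first saturated value of each $w_{\cdot,j}$ is $3+\delta$. A step from an unsaturated value therefore has size at most $(4T+1)\delta\le5T\delta-\delta$. This includes the initial step, because $h-1<T$ makes all committed values unsaturated.

For $h\ge2$, the initial step of slow unit $h$ goes from $0$ to $\delta$, against a limit of $2\delta$. Finally, $w_{t,n+1}=2-\sigma_{t,n}\in[2-2T\delta,2]$, $\delta\le\bar a_{t,j}<4T\delta$, and $\bar w_{t,j}<3+5T^2\delta$. These bounds give the remaining slacks. ∎

We use $(a,\sigma)$ as affine coordinates for balanced dispatches. The partial derivatives of $J$ are

$$A_{t,j}:=\frac{\partial J}{\partial a_{t,j}}=f'_{L_j}-f'_{H_j},\qquad \Gamma_{t,j}:=\frac{\partial J}{\partial \sigma_{t,j}}=f'_{H_j}-f'_{H_{j+1}}.$$

By Table I, for small $\delta$ and $\mathcal U$, throughout the output ranges we have

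$$8<A_{t,j}<10,\qquad \Gamma_{t,j}>0,\qquad \sum_j\Gamma_{t,j}<2.\tag{13}$$

Now consider $\mathcal P_h(\epsilon)$ for small $\epsilon\ge0$, with surpluses measured against the revised loads. We also allow $h=1$ with $\epsilon=0$. Define

$$\eta_0=0,\qquad\eta_1=\epsilon,\qquad \eta_j=\sum_{i=1}^{j-1}\Phi(\eta_i)\quad(j\ge2).$$

This sequence is nondecreasing. For $j\ge2$, we have $\eta_j\sim\beta\sqrt{\eta_{j-1}}$ as $\epsilon\downarrow0$. Consequently, for $h\ge2$,

$$\eta_h\sim\pi_h(\epsilon),\qquad \eta_{h-1}=\Theta(\eta_h^2).\tag{14}$$

Define $\hat p$ by (9), with $\bar w_{t,j}$ replaced by $\bar w_{t,j}+\Phi(\eta_{j-1})$ and $\bar a_{t,h}$ replaced by $\bar a_{t,h}-\eta_h$.

**Lemma 2.** *For small $\epsilon\ge0$, the dispatch $\hat p$ is feasible. There is a constant $K=K(T)$ such that every feasible $p$ satisfies $e_t:=a_{t,h}-\hat a_{t,h}\ge0$ for all $t$, and*

$$J(p)-J(\hat p)\ge2\sum_te_t-K\eta_{h-1}.\tag{15}$$

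*Proof.* By construction, $\hat\sigma_{\tau_j,j}=\eta_j$ for $j<h$, and $\hat\sigma_{\tau_h,h}=0$. Hence $\hat p$ satisfies the constraints listed in Lemma 1. It satisfies the others by continuity.

Let $p$ be feasible. The ramp limits give $a_{t,j}\le\hat a_{t,j}$ for $j<h$. We claim that $w_{t,j}\le\hat w_{t,j}$ on saturated pairs. For $j=1$ this is the capacity bound. If it holds for cells $1,\dots,j$ with $j<h$, then $\sigma_{\tau_j,j}\le\eta_j$. By (8), $w_{\tau_j,j+1}\le\hat w_{\tau_j,j+1}$, and the ramp limit extends this to later periods.

Call the nonnegative numbers $\hat a_{t,j}-a_{t,j}$ for $j<h$, and $\hat w_{t,j}-w_{t,j}$ on saturated pairs, the *deficits*. By the ramp limits, each deficit other than that of $w_{\cdot,1}$ is nondecreasing in $t$.

Put $\eta:=\eta_{h-1}$. For $l<h$, the deficits of cells $1,\dots,l$ at period $\tau_l$ sum to $\eta_l-\sigma_{\tau_l,l}\le\eta$. This bounds the deficit of $w_{\cdot,1}$ at each of its saturated periods before $\tau_h$. Taking $l=h-1$ and using monotonicity bounds the others. Thus every deficit with $j<h$ and $t<\tau_h$ is at most $\eta$.

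Let $U$ be the sum of all deficits at period $\tau_h$. Then $\sigma_{\tau_h,h}=e_{\tau_h}-U\ge0$. The ramp limit makes $e_t$ nonincreasing, so

$$e_t\ge U\ge0\quad\text{for all }t.$$

The other coordinates of $p-\hat p$ satisfy the following bounds.

- The $a$ coordinates with $j>h$ are nonnegative. So are the $\sigma$ coordinates on unsaturated pairs and at $(\tau_h,h)$.
- For $j<h$ and $t<\tau_h$, the $a$ coordinates and the saturated $\sigma$ coordinates are at least $-2n\eta$.
- For $j<h$ and $t=\tau_h$, the $a$ coordinates are nonpositive with sum at least $-U$, and each $\sigma$ coordinate is at least $-U$.
- If $h\ge2$, the $\sigma$ coordinate at $(\tau_{h-1},h)$ is at least $-\eta+e_{\tau_{h-1}}-U\ge-\eta$.

Convexity and (13) now give

$$J(p)-J(\hat p)\ge8\sum_te_t-12U-K\eta.$$

Since $\sum_te_t\ge TU\ge2U$, this implies (15). ∎

### C. Proof of Proposition 2

For $\epsilon=0$, we have $\hat p=p^h$ and $\eta_{h-1}=0$. Lemma 2 and induction on $h$ show that $p^h$ is optimal. It is the only optimal dispatch by Proposition 1 and strict convexity of $J$.

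In horizon 1, every surplus is zero. Hence $z=0$ by (7), which determines all remaining variables. In the coordinates $(a,\sigma,z)$, the active constraints and their differentials are listed below.

| Constraint | Differential | Multiplier |
|---|---|---|
| tie $(t,j)$ | $-2\,d\sigma_{t,j}$ | $\mu_{t,j}$ |
| $a_{t,j}\ge0$, $j\ge2$ | $-da_{t,j}$ | $A_{t,j}$ |
| ramp of slow unit 1, $t<T$ | $da_{t+1,1}-da_{t,1}$ | $\sum_{t'\le t}A_{t',1}$ |
| capacity of $w_{T,1}$ | $d\sigma_{T,1}-da_{T,1}$ | $\nu:=\sum_{t}A_{t,1}$ |

Here $\mu_{T,1}=(\Gamma_{T,1}+\nu)/2$, and $\mu_{t,j}=\Gamma_{t,j}/2$ for all other pairs.

The differentials form a basis of the span of all $da_{t,j}$ and $d\sigma_{t,j}$, so LICQ holds. Substitution verifies stationarity, and all multipliers are positive by (13). The common null space consists of the $z$ directions. On it, the Hessian of the Lagrangian is $\operatorname{diag}(2\mu_{t,j})$, which is positive definite. LICQ and the strong second-order sufficient condition imply strong regularity [2, Theorem 4.1]. ∎

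### D. Proof of Proposition 3

(a) Apply (15) to an optimal dispatch. Since $\hat p$ is feasible, we obtain

$$a_h(\epsilon)=\alpha_h-\eta_h+O(\eta_{h-1}),\qquad V_h(\epsilon)=J(\hat p)+O(\eta_{h-1}).$$

Every surplus of $\hat p$ differs from that of $p^h$ by $O(\eta_{h-1})$. For cell $h$, this holds because the added fast output $\eta_h$ cancels the removed slow output. The cost is a quadratic polynomial in $(a,\sigma,\epsilon)$, and $\epsilon\le\eta_{h-1}$. Hence

$$J(\hat p)=V_h(0)-\eta_h\sum_tA_{t,h}+O(\eta_{h-1}+\eta_h^2),$$

with the derivatives evaluated at $p^h$. Now (13) and (14) give (10).

(b) Suppose that a KKT point exists. By Proposition 1, the convex formulation has one too. Let $\mathcal L(y,\epsilon)$ be the Lagrangian of that formulation of $\mathcal P_h(\epsilon)$, with these multipliers held fixed. Convexity gives $\mathcal L(y,0)\ge V_h(0)$ for all $y$. The solutions $y_\epsilon$ of $\mathcal P_h(\epsilon)$ are bounded, so

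$$V_h(\epsilon)\ge\mathcal L(y_\epsilon,\epsilon)\ge\mathcal L(y_\epsilon,0)-O(\epsilon)\ge V_h(0)-O(\epsilon).$$

This contradicts (10), because $h\ge2$.

(c) The ramp limit of $a_{\cdot,1}$ and the capacity of $w_{\cdot,1}$ give $\sigma_{T,1}\le\epsilon$. This proves infeasibility for $\epsilon<0$.

For small $\epsilon>0$, set $\eta'_0=0$, $\eta'_1=\epsilon$, and $\eta'_j=\frac12\sum_{i<j}\Phi(\eta'_i)$ for $j\ge2$. Keep the slow outputs of $p^h$. Put $w_{t,j}=\bar w_{t,j}+\frac12\Phi(\eta'_{j-1})$ on saturated pairs and $\sigma_{t,j}=\epsilon$ elsewhere.

Then $\sigma_{\tau_j,j}=\eta_j'>0$ for $j\le h$. By Lemma 1 and continuity, the dispatch is feasible, all surpluses are positive, and the second constraint of (8) is strict for $j\ge2$. Choosing each $z$ slightly below $\sqrt{\sigma(2-\sigma)}$ makes all line limits strict. The other constraints are affine, so Slater's condition gives multipliers [13, Theorem 28.2]. ∎

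### E. Proof of Proposition 4

We use three standard facts.

- The distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints [14].
- If finitely many finite convex functions are never all negative at the same point of a convex set, then some nonzero nonnegative combination of them is nonnegative on that set [13, Theorem 21.1].
- Optimal values of semialgebraic programs are semialgebraic in the parameters, and semialgebraic maps do not increase dimension [15, Chapter 2].

*Step 1: Removing inactive initial ramps.* Delete the initial ramp constraints that are inactive at $y^\circ$, obtaining $F'\supseteq F$. Let $\rho=\operatorname{dist}(y,F')$. Since $y$ satisfies the deleted constraints, its projection onto $F'$ violates them by $O(\rho)$. Moving the projection a fraction $O(\rho)$ of the way toward $y^\circ$ gives a point of $F$. It therefore suffices to bound $\rho$. Only $m$ components of the committed dispatch enter $F'$.

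*Step 2: Facial reduction.* Write the limits of the lines with a free end as $g_k(y)\le b_k$, where $k=(t,e,\pm)$ and

$$g_k(y)=\mp\sum_{i\in\mathcal B_e}p_{t,i}-B_e(u_{t,i(e)}),\qquad b_k=\mp D_{t,e}.$$

We say that $k$ *belongs to* the coordinate $u_{t,i(e)}$. The other constraints of $F'$ define a polytope $Y_0$.

We construct sets $\emptyset=Z_0\subsetneq Z_1\subsetneq\cdots$ of voltage coordinates. Let $Y_l$ be the subset of $Y_0$ satisfying all constraints that belong to coordinates in $Z_l$. We maintain two properties:

1. On $Y_l$, the coordinates in $Z_l$ equal those of $y^\circ$. In particular, $Y_l$ is a polytope.
2. Every $y$ as in the statement satisfies $\operatorname{dist}(y,Y_l)=O(\epsilon^{2^{-l}})$.

For $l=0$, the first property is vacuous and the second follows from [14].

Suppose that some point of $Y_l$ satisfies all remaining constraints strictly, or that none remain. Project $y$ onto $Y_l$ and move toward that point as in Step 1. Since the $g_k$ are Lipschitz within the variable bounds, this gives $\operatorname{dist}(y,F')=O(\epsilon^{2^{-l}})$, and we stop.

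Otherwise, there is a nonzero vector $\lambda^{l+1}\ge0$, supported on the remaining constraints, such that

$$G:=\sum_k\lambda_k^{l+1}(g_k-b_k)\ge0\quad\text{on }Y_l.$$

Then $G(y^\circ)=0$, and every constraint in the support is active at $y^\circ$. Form $Z_{l+1}$ by adding the coordinates to which these constraints belong.

The function $G$ is an affine function plus a strongly convex function of the new coordinates, and $y^\circ$ minimizes it on $Y_l$. Hence, for some $c>0$,

$$G(y')\ge c\,\|(y'-y^\circ)_{\rm new}\|^2\qquad(y'\in Y_l).$$

Since $G\le0$ on $Y_{l+1}$, property 1 follows.

Let $y'$ be the projection of $y$ onto $Y_l$. Then $G(y')=O(\epsilon^{2^{-l}})$, so its new coordinates are within $O(\epsilon^{2^{-l-1}})$ of those of $y^\circ$. The polytope $Y_{l+1}$ is obtained from $Y_l$ by fixing these coordinates and imposing the constraints that belong to them, which are then affine. The point $y'$ violates this system by $O(\epsilon^{2^{-l-1}})$, and [14] gives property 2.

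The process stops after some number $L$ of steps. It remains to show that $L\le m$ for almost every load.

*Step 3: Counting dimensions.* On a tree, the numbers $D_{t,e}$ and the total loads of the periods are linear coordinates on $\mathbb R^{T|\mathcal B|}$. The polytope $Y_0$ does not depend on the coordinates $D_{t,e}$ of lines with a free end.

For $1\le l\le L$, choose $k_l$ in the support of $\lambda^l$. Let $I_l$ consist of the rest of that support and all constraints belonging to $Z_{l-1}$. The defining inequality of $\lambda^l$ gives

$$b_{k_l}=\min\{g_{k_l}(y'):\ y'\in Y_0,\ g_k(y')\le b_k\text{ for }k\in I_l\},\tag{16}$$

and the minimum is attained at $y^\circ$.

The right side of (16) does not involve the load coordinates of $k_l,\dots,k_L$. Indeed, all constraints of $I_l$ belong to $Z_l$, whereas $k_{l+1},\dots,k_L$ do not. The only other constraint with the same load coordinate as $k_l$ is the one with the opposite sign. It does not belong to $Z_{l-1}$, and it is inactive at $y^\circ$ because $B_e>0$. Hence it is not in $I_l$.

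Successive substitution in (16) expresses $L$ distinct load coordinates as semialgebraic functions of the other load coordinates and $m$ committed outputs. Thus $d$ lies in the image of a semialgebraic map whose domain has dimension at most $T|\mathcal B|-L+m$.

Each such map is determined by the choice of active initial constraints and of the indices $k_l$ and $I_l$, so there are finitely many. Let $\mathcal N$ be the union of the images of those with $L>m$. It is a null set, and $d\notin\mathcal N$ forces $L\le m$. This proves the first bound in (11). The second follows because $J$ is Lipschitz within the output bounds. ∎

### F. Proof of Proposition 5

The multipliers in Appendix C stay bounded as $\delta\to0$, and the transformations of Appendix A are smooth near the limiting point. Hence the Hessian at the warm start stays bounded.

Suppose that a KKT point $x$ of (12) is at distance less than $\delta$ from a solution $x^*$. The dispatches and real flows of $x^*$ and $\bar x$ differ by $O(\delta)$. By (7), their voltages differ by $O(\sqrt\delta)$. Thus $x-\bar x=O(\sqrt\delta)$.

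Define a direction $\xi$ by setting, in every period,

$$da_{t,2}=-1,\qquad dw_{t,2}=1,\qquad dz_{t,1}=N.$$

Keep the other real outputs and voltage magnitudes fixed. Choose the angle and reactive components so that the linearized balances are unchanged.

At $\bar x$, each tie has $P=1$ and $Q=0$. Since $\xi$ leaves its real flow fixed, it leaves its linearized limit unchanged. Among the feeders, only feeder 2 is affected. There $u=1.01$ and $P=B(0)+O(\delta)$, so

$$Q=10\Big(\sqrt{u-P^2/100}-1\Big)$$

is negative, bounded away from zero, and increasing in $u$. A sufficiently large $N$, independent of $\delta$, therefore makes the linearized apparent power decrease along $\xi$. In particular, $\xi$ is bounded.

The direction $\xi$ leaves all ramps within the horizon unchanged. The output bounds and initial ramp constraints of the two affected units have slack at least $\delta$ at $x^*$ by Lemma 1, so they are strict at $x$. The voltage bounds are strict because $x-\bar x=O(\sqrt\delta)$.

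Hence $\xi$ is a feasible direction at $x$. By (13), the derivative of the objective (12) along it is at most $-8T+O(\sqrt\delta)<0$. This contradicts the KKT conditions. ∎

### G. Proof of Proposition 6

We claim that, on a sufficiently small interval $(0,\epsilon_0)$, the scheme follows one branch and every computed quantity is meromorphic in $\epsilon$ at zero. This follows by induction on the operations:

- Arithmetic preserves the property.
- A real meromorphic function has constant sign, possibly zero, immediately to the right of zero. Each comparison therefore has a fixed outcome.
- A bounded meromorphic function is analytic at zero, and so are its sine and cosine.

The output therefore either diverges or equals $c_0+O(\epsilon)$. Unless it equals $a_h(0)+O(\epsilon)$, its error stays bounded away from zero. In the remaining case, (10) shows that the error is asymptotic to $\pi_h(\epsilon)$. ∎
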